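# Universality and hardness of learning for Gaussian circuits with few Kerr gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of non-Gaussian gates is a common measure of the complexity of a bosonic circuit. We prove that it saturates, even for one fixed gate, when Gaussian operations are unrestricted. Let $K=e^{i\theta\hat N^2}$ be a Kerr gate with $e^{i\theta}$ transcendental, for example $\theta=1$. Then $48n+12$ uses of $K^{\pm1}$, together with displacements and beam splitters, approximate every $n$-mode unitary to any precision below any photon-number cutoff. Linear growth in $n$ is necessary, and so are Gaussian gates of very large energy. No count depending only on $n$ suffices for rational $\theta/\pi$ or for the cubic phase gate. We also show that tomography of states prepared with $t$ cross-Kerr gates of known strengths, under a second-moment energy constraint $E\ge1$, requires $(nE/\varepsilon)^{\Omega(t)}$ copies for $6\le t\le\sqrt n$ and error $\varepsilon\le1/20$. For two-mode gates, the algorithm of Mele et al. for $t$-doped Gaussian states is therefore optimal in this range up to a constant in the exponent, and efficient tomography is possible only when $t=O(1)$.

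## I. Introduction

Gaussian unitaries become universal for continuous-variable systems once a nonlinear gate is added [2]. Since nonlinear gates are costly, it is natural to order states by how many of them they need. A state is *$t$-doped Gaussian* if it is prepared from the $n$-mode vacuum by arbitrary Gaussian unitaries and at most $t$ other gates, each generated by a polynomial in at most $\kappa$ quadratures [1].

Mele et al. [1, Theorems 5 and 6] proved that for $\kappa t\le n$ such a state is *compressible*: a Gaussian unitary turns it into a state of $\kappa t$ modes tensored with the vacuum. They deduced that $(nE/\varepsilon)^{O(\kappa t)}$ copies suffice to learn it to trace distance $\varepsilon$, under the second-moment constraint
$$\langle\psi|\hat E_n^2|\psi\rangle^{1/2}\le nE.\tag{1}$$
Here $\hat E_n$ is the total photon number plus $n/2$. This bound is polynomial only for $\kappa t=O(1)$.

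The lower bound in [1] concerns the larger class of compressible states, and it was plausible that doped states are much easier. A circuit with $t$ known nonlinear gates has only $O(n^2t)$ real parameters. For qubits and fermions, such a count implies that $\mathrm{poly}(n,t)/\varepsilon^2$ copies suffice [3], so any hardness is computational.

In this work, we show that parameter counting fails for bosons. A circuit of fixed size, built from one fixed nonlinear gate and its inverse, can come arbitrarily close to every unitary.

### Kerr-doped circuits

Let $K_\theta=e^{i\theta\hat N_1^2}$ be the Kerr gate on the first mode, so that $\kappa=2$. Its inverse $K_{2\pi-\theta}$ comes from the same interaction. Let $\Pi_M$ project onto total photon number at most $M$. All results below are proved in the Supplemental Material (SM).

**Theorem 1 (Universality with linearly many Kerr gates).** *Let $e^{i\theta}$ be transcendental and $n\ge1$. For every $n$-mode unitary $U$, every $M$ and every $\varepsilon>0$, there is a circuit $V$ on the same $n$ modes with*
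$$\|(U-V)\Pi_M\|_\infty\le\varepsilon,$$
*consisting of displacements, beam splitters and at most $48n+12$ gates $K_\theta^{\pm1}$. If squeezing is also allowed, $24n+12$ such gates suffice to prepare any pure state from the vacuum to trace distance $\varepsilon$.*

The hypothesis excludes only countably many $\theta$, and it holds for $\theta=1$. For one mode, the theorem says that the products
$$D(\beta_{60})K_\theta^\dagger D(\beta_{59})K_\theta\cdots K_\theta^\dagger D(\beta_1)K_\theta D(\beta_0)$$
are strongly dense in the unitary group, up to a global phase. Likewise, 36 Kerr gates prepare a Fock state of a million photons to error $10^{-100}$.

To our knowledge, all published compilation bounds for a fixed nonlinear gate grow with the cutoff. Arzani, Booth and Chabaud [4] approximate general unitaries by polynomial Hamiltonians, but the Hamiltonian depends on the target and its degree grows. Universality of displaced linear optics with Kerr gates is discussed in [5]. Rudolph et al. [6] prove a Solovay–Kitaev theorem for energy-preserving unitaries, with $\mathrm{poly}(M,\log(1/\varepsilon))$ Kerr and linear-optical gates for fixed $n$. Their construction controls the energy, whereas ours does not.

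Wei, Liu and Liu [7] show that *exact* synthesis of unitaries on $q$ dual-rail qubits takes $\Theta(2^q)$ uses of any local number-conserving non-Gaussian gate. They expect this scaling to persist at small constant error. Theorem 1 shows that it does not when displacements are free. With one extra vacuum mode, the gate $K_\theta\otimes K_\theta^\dagger$ implements either $K_\theta$ or $K_\theta^\dagger$, so $96q+12$ uses suffice at any positive error.

### Tomography of $t$-doped Gaussian states

Throughout, tomography means reaching trace distance $\varepsilon$ with probability at least $2/3$. Arbitrary collective measurements and unlimited computation are allowed. Our first lower bound applies to exactly the class treated in [1]. It uses cross-Kerr gates $e^{i\theta\hat N_j\hat N_l}$, for which $\kappa=4$.

**Theorem 2 (Lower bound for $t$-doped Gaussian states).** *Let $E\ge1$, $0<\varepsilon\le1/20$, $1\le m\le n-1$ and $t\ge3m+3$. Tomography of $n$-mode $t$-doped Gaussian states with $\kappa=4$ that satisfy (1) requires*
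$$N\ge\frac{1}{10^4\,\varepsilon^2}\left(\frac{nE}{7m\varepsilon}\right)^{m/2}$$
*copies. This holds even if all non-Gaussian gates are cross-Kerr gates of known strengths and only one real parameter of the circuit is unknown.*

Take $m=\lfloor t/3\rfloor-1$. Together with [1], this shows that the sample complexity is $(nE/\varepsilon)^{\Theta(t)}$ for large $n$ and $6\le t\le\sqrt n$. For fixed $E$ and $\varepsilon$ as above, it is superpolynomial in $n$ as soon as $t$ is unbounded. Thus, for $\kappa=4$, *tomography of $t$-doped Gaussian states is efficient if and only if $t=O(1)$*. In particular, no algorithm achieves $\mathrm{poly}(n)\,2^{O(t)}$ copies.

Theorem 2 uses several gate strengths. Theorem 1 gives a similar bound for one single-mode gate, provided the energy constraint is relaxed by an arbitrarily small amount.

**Theorem 3 (Lower bound for one fixed gate).** *Let $e^{i\theta}$ be transcendental, $E\ge1$, $0<\varepsilon\le1/20$, $1\le m\le n$, $t\ge24m+12$ and $\eta>0$. Consider the states doped with at most $t$ gates $K_\theta^{\pm1}$ that lie within trace distance $\eta$ of a state satisfying (1). Their tomography requires*
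$$N\ge\frac{1}{10^4\,\varepsilon^2}\left(\frac{nE}{10m\varepsilon}\right)^{m}$$
*copies. With no energy promise, no finite number of copies suffices for $t\ge36$.*

The tolerance $\eta$ appears because the approximations in Theorem 1 converge in norm, and we do not control their energy.

### Limits of the construction

Neither the choice of gate nor the dependence on $n$ can be dropped from Theorem 1.

**Theorem 4 (Obstructions).** *For every $n$ there is an $n$-mode pure state, with all energy moments finite, at positive trace distance from each of the following sets:*

1. *the states doped with fewer than $n/2$ Kerr gates;*
2. *the states doped with $t$ gates $K_\theta^{\pm1}$, for any fixed $t$ and fixed rational $\theta/\pi$;*
3. *the states doped with $t$ gates $e^{if(\hat x_j)}$, where each $f$ is a real polynomial of degree at most $r$, for any fixed $t$ and $r$.*

The optimal count in Theorem 1 is thus $\Theta(n)$. Moreover, a bounded number of generic Kerr gates approximates the cubic phase gate, while no bounded number of cubic phase gates approximates such a Kerr gate.

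The cost saved in gates reappears as energy.

**Theorem 5 (Energy cost).** *Let $t\ge1$, $\mathcal E\ge2n$ and $0<\varepsilon\le1/2$. Suppose that every unit vector in a $d$-dimensional subspace can be prepared to trace distance $\varepsilon$ by at most $t$ gates $K_\theta^{\pm1}$, alternating with Gaussian unitaries $G$ that satisfy $\langle0|G^\dagger\hat E_nG|0\rangle\le\mathcal E$. Then*
$$d\log(1/\varepsilon)=O\big(n^2t\,[\,t\log\mathcal E+\log(1/\varepsilon)\,]\big).$$

For fixed $n$ and $t$, the energy $\mathcal E$ must therefore grow at least exponentially with $d$. Theorem 1 is not a practical compilation method.

## II. Discussion

The compression theorem of [1] confines the effect of $t$ local gates to $O(t)$ modes. Theorem 1 is a converse: with $t\ge36$ uses of one generic Kerr gate and its inverse, every state on $\Omega(\min\{t,n\})$ modes can be approximated. Theorem 2 shows that the resulting cost of tomography persists under an exact energy constraint on the output.

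Faster learning therefore needs further assumptions. One example is the bound of Upreti, Quesada and Chabaud [8] for Kerr circuits. It has a much milder dependence on $\varepsilon$, but it depends on the displacement and squeezing used inside the circuit.

We leave three questions open. Our results do not decide the case in which $e^{i\theta}$ is algebraic but not a root of unity. We have not optimised the constants in Theorem 1. Finally, our proof gives no explicit upper bound on the required energy.

## References

1. F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone and S. F. E. Oliviero, *Learning quantum states of continuous-variable systems*, Nat. Phys. **21**, 2002 (2025), arXiv:2405.01431.
2. S. Lloyd and S. L. Braunstein, Phys. Rev. Lett. **82**, 1784 (1999).
3. H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, *Learning quantum states and unitaries of bounded gate complexity*, PRX Quantum **5**, 040306 (2024).
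4. F. Arzani, R. I. Booth and U. Chabaud, arXiv:2501.13857.
5. N. Guseynov, Z. Holmes and A. Angrisani, arXiv:2604.19625.
6. D. Rudolph, A. Motamedi, D. Sambrani, H. R. Naeij, U. Chabaud, S. Gharibian and S. Mehraban, arXiv:2609.40226.
7. F. Wei, Z. Liu and Z.-W. Liu, *Fermionic and bosonic synthesis with optimal resource cost*, arXiv:2611.36465.
8. V. Upreti, N. Quesada and U. Chabaud, arXiv:2604.18720.
9. D. Yarotsky, *Elementary superexpressive activations*, arXiv:2102.10911.
10. Z. Shen, H. Yang and S. Zhang, arXiv:2107.02397.
11. T. Goto, Q. H. Tran and K. Nakajima, arXiv:2009.00298.
12. B. Nehoran, J. Slote and H. Yuen, *All unitaries have constant depth quantum circuits*, arXiv:2609.40351.
13. X. Wang and P. Zanardi, Phys. Rev. A **65**, 032327 (2002).
14. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Chapter 2.
15. G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Chapters XI and XXIII.
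16. A. Baker, *Transcendental Number Theory*, Theorem 1.4.
17. M. Reed and B. Simon, *Methods of Modern Mathematical Physics I*, Theorems VIII.20 and VIII.25.
18. C. Villani, *Optimal Transport: Old and New*, Theorem 6.9.

## III. Methods

### A. A rotor inside a bright mode

Displace the first mode by a large amplitude $\alpha$, and put $z=e^{2i\theta}$. Wave packets centred at the points $\alpha z^k$, $k\in\mathbb Z$, become orthogonal as $\alpha\to\infty$. The label $k$ then acts as an additional quantum system, a rotor with Hilbert space $\ell^2(\mathbb Z)$.

A weak displacement gives site $k$ the phase $2\,\mathrm{Im}(wz^{-k})$, with $w$ a free parameter. When $z$ is transcendental, this one parameter approximates any finite table of phases. A weak displacement placed between $K_\theta$ and $K_\theta^\dagger$ instead makes the rotor hop between neighbouring sites.

We show that six hops, with phase tables between them, approximate any unitary on the rotor. We then move the $n$ modes into the rotor, apply the target there, and move them back. This takes $4n+1$ rotor unitaries, hence $12(4n+1)$ Kerr gates.

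### B. Earlier ideas that we use

Storing a table in one real number by Kronecker's theorem is the device behind fixed-size neural networks [9, 10], and it appears in quantum machine learning in [11]. Our large-amplitude limit is a version of the parametric approximation, treated rigorously in [6].

In Lemma S4, a unitary is realised by rotating Gaussian random variables. This adapts the Gaussian-space construction of ergodic theory, and it is close in spirit to the three-phase-layer construction of [12].

The displacement loop (S5) is a conditional geometric phase gate [13]. Lemma S7 follows Assouad's method [14]. The decomposition of rational Kerr gates into phase rotations is well known; see [8].

---

# Supplemental material

## S1. Preliminaries

Let $\mathcal H=L^2(\mathbb R^n)$. Mode $j$ has annihilation operator $a_j=(\hat x_j+i\hat p_j)/\sqrt2$, number operator $\hat N_j$ and displacements $D_j(\beta)=e^{\beta a_j^\dagger-\bar\beta a_j}$. On one mode,
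$$D(u)D(v)=e^{i\,\mathrm{Im}(u\bar v)}D(u+v),\qquad e^{i\phi\hat N}D(u)e^{-i\phi\hat N}=D(e^{i\phi}u).\tag{S1}$$
Also, $D(\beta)\to0$ weakly as $|\beta|\to\infty$, as one checks on coherent states.

Closures of sets of unitaries are taken in the strong operator topology of the unitary group. Multiplication is jointly continuous in this topology. If unitaries converge weakly to a unitary, they converge strongly.

We use the following standard results.

- **Kronecker [15].** If real numbers $y_1,\dots,y_d$ are linearly independent over $\mathbb Q$, then $\{(e^{i\lambda y_l})_l:\lambda\in\mathbb R\}$ is dense in the $d$-torus.
- **Dirichlet [15].** For any real $y_1,\dots,y_d$ and $\delta>0$, there are arbitrarily large $\alpha$ with $|e^{i\alpha y_l}-1|<\delta$ for all $l$.
- **Lindemann–Weierstrass [16].** Exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.
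- **Strong resolvent convergence [17].** If self-adjoint operators $A_\lambda$ converge pointwise to a self-adjoint $A$ on a common core, then $h(A_\lambda)\to h(A)$ strongly for every bounded continuous $h$.
- **Optimal transport [18].** Probability measures on $\mathbb C^d$ converge in the Wasserstein distance $W_2$ if they converge weakly and their second moments converge. By Birkhoff's theorem, the $W_2$ distance between the empirical measures of two lists of equal length is attained by a permutation.

## S2. Universality with linearly many Kerr gates

In this section, $K=K_\theta$ and $z=e^{2i\theta}$ is transcendental. Subsection A constructs the rotor, Subsection B controls it, and Subsection C proves Theorem 1.

### A. Simulating a rotor

Identify $\ell^2(\mathbb Z)$ with functions on the circle through $|k\rangle\leftrightarrow e^{ik\varphi}$. Define
$$\hat k|k\rangle=k|k\rangle,\qquad S|k\rangle=|k+1\rangle,\qquad Z|k\rangle=z^k|k\rangle.$$
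On $\mathcal H\otimes\ell^2(\mathbb Z)$, the *elementary gates* are the displacements $D_j(\beta)\otimes\mathbb 1$ and
$$H(\lambda)=e^{\lambda(S-S^\dagger)/2}=e^{i\lambda\sin\varphi},\qquad \Theta(w)=e^{wZ^\dagger-\bar wZ},\qquad \Gamma_j(\beta)=\sum_kD_j(\beta z^{\sigma_jk})\otimes|k\rangle\langle k|.$$
Here $\lambda\in\mathbb R$, $w,\beta\in\mathbb C$, $\sigma_1=-1$, and $\sigma_j=1$ for $j\ge2$. We call $H(\lambda)$ a *hop*.

Let $\mathcal W_h$ be the closure of the set of finite products of elementary gates with at most $h$ hops. Then $\mathcal W_h\mathcal W_{h'}\subseteq\mathcal W_{h+h'}$.

**Lemma S1 (Two Kerr gates per hop).** *Let $\mathbf V\in\mathcal W_h$, and let $\langle0|\mathbf V|0\rangle$ be its compression to the rotor state $k=0$. This operator on $\mathcal H$ is a weak limit of circuits made of displacements, beam splitters and at most $2h$ gates $K^{\pm1}$.*

*Proof.* It suffices to treat a finite product $\mathbf V$. By (S1), moving a displacement past $\Gamma_j(\beta)$ produces only a gate $\Theta(w)$. We may thus move all displacements to the end, where they are applied directly to $\mathcal H$. So assume that $\mathbf V$ contains none.

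*The embedding.* Let $\mathcal F\subset\mathcal H\otimes\ell^2(\mathbb Z)$ consist of the vectors with finitely many nonzero rotor components. For $\alpha>0$, define a linear map $J_\alpha:\mathcal F\to\mathcal H$ by
$$J_\alpha(\psi\otimes|k\rangle)=e^{i\theta k^2}z^{k\hat N_1}D_1(\alpha)\psi.$$
For $k\ne l$, the overlap between the images of components $k$ and $l$ is, up to a phase, a fixed matrix element of $D_1(\alpha(z^{l-k}-1))$. It tends to zero because $z^{l-k}\ne1$. Hence
$$\langle J_\alpha\xi,J_\alpha\eta\rangle\to\langle\xi,\eta\rangle\qquad(\xi,\eta\in\mathcal F).\tag{S2}$$

Let $\alpha\to\infty$ along a sequence such that $e^{2i\alpha\,\mathrm{Im}(\beta z^{-k})}\to1$ for every $k$ and every gate $\Gamma_1(\beta)$ in $\mathbf V$. Dirichlet's theorem and a diagonal argument provide one. Say that unitaries $V_\alpha$ on $\mathcal H$ *track* a unitary $\mathbf U$ if
$$\limsup_\alpha\|V_\alpha J_\alpha\xi-J_\alpha\eta\|\le\|\mathbf U\xi-\eta\|\qquad(\xi,\eta\in\mathcal F).\tag{S3}$$
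By (S2), it is enough to check this for $\xi$ in the span $\mathcal F_0$ of the products of Fock states and rotor basis states.

Tracking is preserved under products. Indeed,
$$\|V'_\alpha V_\alpha J_\alpha\xi-J_\alpha\eta\|\le\|V_\alpha J_\alpha\xi-J_\alpha\xi'\|+\|V'_\alpha J_\alpha\xi'-J_\alpha\eta\|,$$
and after taking the limit superior we may let $\xi'\to\mathbf U\xi$. We now track each elementary gate.

*The gate $\Gamma_1$.* By (S1),
$$D_1(\beta)J_\alpha(\psi\otimes|k\rangle)=e^{2i\alpha\,\mathrm{Im}(\beta z^{-k})}J_\alpha\big(D_1(\beta z^{-k})\psi\otimes|k\rangle\big).$$
By our choice of sequence, $D_1(\beta)$ tracks $\Gamma_1(\beta)$.

*The other gates.* Put $b=K^\dagger a_1K=e^{i\theta}z^{\hat N_1}a_1$. Use $a_1z^{k\hat N_1}=z^kz^{k\hat N_1}a_1$ and $a_1D_1(\alpha)=D_1(\alpha)(a_1+\alpha)$. These give the following exact identities on $\mathcal F_0$:
$$\begin{aligned}a_1J_\alpha&=J_\alpha\,[(a_1+\alpha)\otimes Z],&a_1^\dagger J_\alpha&=J_\alpha\,[(a_1^\dagger+\alpha)\otimes Z^\dagger],\\ bJ_\alpha&=J_\alpha\,[(a_1+\alpha)\otimes S],&b^\dagger J_\alpha&=J_\alpha\,[(a_1^\dagger+\alpha)\otimes S^\dagger].\end{aligned}\tag{S4}$$
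Consider the following pairs.

| Physical gate $e^{A_\alpha}$ | Elementary gate $e^{\mathbf A}$ |
|---|---|
| $K^\dagger D_1(-\lambda/2\alpha)K=e^{\lambda(b-b^\dagger)/2\alpha}$ | $H(\lambda)$ |
| $D_1(w/\alpha)$ | $\Theta(w)$ |
| beam splitter $e^{(\beta a_j^\dagger a_1-\bar\beta a_ja_1^\dagger)/\alpha}$, $j\ge2$ | $\Gamma_j(\beta)$ |

In each case, (S4) gives $A_\alpha J_\alpha=J_\alpha(\mathbf A+\mathbf B/\alpha)$, where $\mathbf A$ and $\mathbf B$ preserve $\mathcal F_0$ and do not depend on $\alpha$. By (S2), $\|A_\alpha^rJ_\alpha\xi-J_\alpha\mathbf A^r\xi\|\to0$ for every $r$ and every $\xi\in\mathcal F_0$.

For a skew-adjoint $A$, the remainder after $s$ terms of the Taylor series of $e^Av$ has norm at most $\|A^sv\|/s!$. This applies here because $J_\alpha\xi$ is a Schwartz function. With $\xi_s=\sum_{r<s}\mathbf A^r\xi/r!$, we obtain
$$\limsup_\alpha\|e^{A_\alpha}J_\alpha\xi-J_\alpha\xi_s\|\le\|\mathbf A^s\xi\|/s!.$$
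Since $\mathbf A$ is at most linear in the ladder operators, $\|\mathbf A^s\xi\|\le c^{s+1}\sqrt{s!}$ for some constant $c$. Thus the right-hand side tends to zero and $\xi_s\to e^{\mathbf A}\xi$. Together with (S2), this proves (S3).

*Conclusion.* The product $V_\alpha$ of the physical gates tracks $\mathbf V$ and contains at most $2h$ Kerr gates. Letting $\eta\to\mathbf V\xi$ in (S3) and using (S2) gives $\langle J_\alpha\xi',V_\alpha J_\alpha\xi\rangle\to\langle\xi',\mathbf V\xi\rangle$ for $\xi,\xi'\in\mathcal F$. Since $J_\alpha(\psi\otimes|0\rangle)=D_1(\alpha)\psi$, the circuits $D_1(-\alpha)V_\alpha D_1(\alpha)$ converge weakly to $\langle0|\mathbf V|0\rangle$. ∎

### B. Six hops control the rotor

A rotor unitary is *diagonal* if it is a function of $\hat k$. It is an *even multiplier* if it multiplies by a measurable function $f(\varphi)=f(-\varphi)$ of modulus one.

**Lemma S2 (Phase tables).** *Every diagonal unitary lies in $\mathcal W_0$.*

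*Proof.* A nontrivial integer relation among the numbers $\mathrm{Im}(wz^{-k})$ has the form $\mathrm{Im}(wP(z))=0$, where $P$ is a nonzero integer Laurent polynomial. Transcendence gives $P(z)\ne0$, so each $P$ excludes two points $w$ of the unit circle. Choose $w$ outside this countable set.

The gate $\Theta(\lambda w)$ multiplies $|k\rangle$ by $e^{2i\lambda\,\mathrm{Im}(wz^{-k})}$. By Kronecker's theorem, it approximates any prescribed phases on any finite set of sites. ∎

**Lemma S3 (Even multipliers).** *Every even multiplier lies in $\mathcal W_2$.*

*Proof.* We have $H(-\lambda)\hat kH(\lambda)=\hat k+\lambda\cos\varphi$. For continuous $h$ of modulus one on $\mathbb R$, Lemma S2 shows that $\mathcal W_2$ contains
$$H(-\lambda)\,h(\hat k/\lambda)\,H(\lambda)=h(\hat k/\lambda+\cos\varphi).$$
The trigonometric polynomials form a common core, so this converges strongly to $h(\cos\varphi)$ as $\lambda\to\infty$. Every even measurable function of modulus one is an almost-everywhere limit of such functions. Dominated convergence completes the proof. ∎

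**Lemma S4 (Three multipliers).** *Let $\mathcal M$ be the closure of the set of products $C_3F_2C_2F_1C_1$, with $C_i$ even multipliers and $F_i$ diagonal. Then $\mathcal M$ contains every rotor unitary. Consequently, every rotor unitary lies in $\mathcal W_6$.*

*Proof. Step 1: permutations.* Let $\tau$ be a permutation of $\mathbb Z$ that moves finitely many points. Let $I$ be any interval of $d$ integers containing them. We approximate $|r\rangle\mapsto|\tau(r)\rangle$ for $r\in I$.

Let $c(\chi)=\sum_jc_je^{ij\chi}$ be the $2\pi$-periodic function equal to $e^{i\lambda\chi^2/2}$ on $[-\pi,\pi]$. Put $g(\chi)=\sum_je^{ij^2/2\lambda}c_je^{ij\chi}$. Comparing Fourier coefficients gives
$$\int|g(\chi)|^2e^{i\chi}\frac{d\chi}{2\pi}=\int e^{-i/2\lambda}\,e^{i\chi}\,\overline{c(\chi)}\,c(\chi-1/\lambda)\frac{d\chi}{2\pi}=1+O(1/\lambda).$$
The last step holds because the second integrand equals one on $[-\pi+1/\lambda,\pi]$. Hence the probability measure $|g|^2d\chi/2\pi$ concentrates at $0$ as $\lambda\to\infty$.

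Choose disjoint open intervals $A_r\subset(0,\pi)$ with centres $\chi_r$, for $r\in I$. Let $C$ be the even multiplier $c(d\varphi)$. Every integer has a unique form $r+dj$ with $r\in I$. Let the diagonal unitaries $F$ and $F'$ multiply $|r+dj\rangle$ and $|\tau(r)+dj\rangle$, respectively, by $e^{ij^2/2\lambda-ij\chi_r}$. Then
$$FC|r\rangle=e^{ir\varphi}g(d\varphi-\chi_r),\qquad F'C|\tau(r)\rangle=e^{i\tau(r)\varphi}g(d\varphi-\chi_r).$$

Let $C'$ multiply by $e^{i(\tau(r)-r)\varphi}$ on the set where $d\varphi\bmod2\pi\in A_r$. These sets are disjoint from each other and from all their reflections, so $C'$ extends to an even multiplier. By the concentration of $g$,
$$C^\dagger F'^\dagger C'FC|r\rangle\to|\tau(r)\rangle\qquad(r\in I).$$
As $I$ can be arbitrarily large, $\mathcal M$ contains every permutation operator $\Pi$ that moves finitely many sites. The even multipliers form a group, so $\mathcal M$ also contains $C^\dagger\Pi C$ for every even multiplier $C$.

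*Step 2: general unitaries.* Unitaries acting on finitely many sites are strongly dense. So fix an interval $I$ of $d$ sites and a unitary $U$ on their span. It suffices to find $C$ and $\Pi$ with $\Pi C|r\rangle\approx CU|r\rangle$ for $r\in I$.

Let $f_l$ be the Fourier coefficients of $C$, and define the row vectors $v_k=(f_{k-r})_{r\in I}$. Then $\sum_k|v_k|^2=d$. If $\Pi|\tau(k)\rangle=|k\rangle$, the total squared error is
$$\sum_{r\in I}\big\|\Pi C|r\rangle-CU|r\rangle\big\|^2=\sum_k|v_{\tau(k)}-v_kU|^2.$$
We will choose $C$ so that the rows are distributed almost isotropically.

Let $\zeta_0,\dots,\zeta_{L-1}$ be independent uniform phases. Let $C$ multiply by $\zeta_j$ on $\pi j/L\le|\varphi|<\pi(j+1)/L$. Integration gives
$$f_l=\frac{s(l/L)}{\sqrt L}\,Y_l,\qquad s(y)=\frac1{\sqrt2}\frac{\sin(\pi y/2)}{\pi y/2},\qquad Y_l=\sqrt{\frac2L}\sum_{j=0}^{L-1}\zeta_j\cos\frac{\pi l(j+\frac12)}L.$$
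Note that $\int_{\mathbb R}s^2=1$. By Khintchine's inequality, each moment of $Y_l$ is bounded uniformly in $l$ and $L$.

We always have $\mathbb E\,Y_lY_{l'}=0$. Also, $\sum_j\cos(\pi l(j+\frac12)/L)=0$ for $l\notin2L\mathbb Z$. Therefore $\mathbb E\,Y_l\overline{Y_{l'}}=\delta_{ll'}$, provided that $l+l'\notin2L\mathbb Z$ and that $l-l'$ is not a nonzero multiple of $2L$.

Fix a positive integer $B$. Draw $k,k'$ independently and uniformly from $\Lambda=\{-BL,\dots,BL\}$. With probability $1-O(1/L)$, the $2d$ indices $k-r$ and $k'-r$ are distinct and all pairs satisfy the conditions above. Each summand in $Y_l$ is $O(L^{-1/2})$. By the Lindeberg central limit theorem, the corresponding $Y_l$ converge to independent standard complex Gaussians, uniformly over such choices of $k,k'$.

Hence $(\sqrt L\,v_k,\sqrt L\,v_{k'})$ converges in law to $\nu\otimes\nu$. Here $\nu$ is the law of $s(y)\mathbf g$, with $y$ uniform on $[-B,B]$ and $\mathbf g$ an independent standard Gaussian vector in $\mathbb C^d$.

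Let $\nu_L$ be the empirical measure of $(\sqrt L\,v_k)_{k\in\Lambda}$. For bounded continuous $\phi$, it follows that the mean of $\int\phi\,d\nu_L$ tends to $\int\phi\,d\nu$ and its variance tends to zero. The moment bounds extend this to $\phi(v)=|v|^2$. Using a countable convergence-determining family of test functions, we can fix phases along a sequence $L\to\infty$ such that $W_2(\nu_L,\nu)\to0$.

The measure $\nu$ is invariant under $v\mapsto vU$. So the $W_2$ distance between $\nu_L$ and its image under this map tends to zero. Since $|\Lambda|/L$ is bounded, there are permutations $\tau$ of $\Lambda$ with
$$\sum_{k\in\Lambda}|v_{\tau(k)}-v_kU|^2\to0.$$
Extend $\tau$ by the identity. The remaining terms contribute at most
$$4\sum_{k\notin\Lambda}|v_k|^2=4d-\frac{4|\Lambda|}L\int|v|^2d\nu_L\ \longrightarrow\ 4d\Big(1-\int_{-B}^Bs^2\Big).$$
This is arbitrarily small for large $B$, which proves the first assertion. The second follows from Lemmas S2 and S3. ∎

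### C. Moving the modes into the rotor

Let $Q$ be a self-adjoint rotor operator with spectral measure $E_Q$. For $u\in\mathbb C$, we call
$$D_j(uQ)=\int D_j(uq)\otimes dE_Q(q)$$
a *coupling*.

**Lemma S5 (Couplings).** *Any product of $c$ couplings and arbitrary rotor unitaries lies in $\mathcal W_{6(c+1)}$.*

*Proof.* Adjacent rotor unitaries can be merged. By Lemma S4, it therefore suffices to show that a coupling is a strong limit of operators $R\,D_j(-\beta)\Gamma_j(\beta)\,R'$, with $R,R'$ rotor unitaries.

Approximating $Q$ by step functions of $Q$, we may assume that it has an orthonormal eigenbasis $e_1,e_2,\dots$, with eigenvalues $q_1,q_2,\dots$. Fix $d$ and put $\beta=-iBu$. As $B\to\infty$, we have $\beta(e^{iq_l/B}-1)\to uq_l$. The powers of $z$ are dense in the circle. We can thus choose $B$ and distinct integers $k_1,\dots,k_d$ such that every $\beta(z^{\sigma_jk_l}-1)$ is as close to $uq_l$ as we wish.

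On $\mathcal H\otimes|k_l\rangle$, the operator $D_j(-\beta)\Gamma_j(\beta)$ equals $D_j(\beta(z^{\sigma_jk_l}-1))$ times a phase. Let $R'$ send $e_l$ to $|k_l\rangle$, and let $R$ send it back and cancel that phase. By strong continuity of displacements, this approximates the coupling on $\psi\otimes e_l$ for every $\psi$ and every $l\le d$. ∎

*Proof of Theorem 1.* Fix any unitary identification of $\ell^2(\mathbb Z)$ with a second copy of $L^2(\mathbb R^n)$, with quadratures $\hat x'_j,\hat p'_j$. The operator
$$T=\prod_{j=1}^ne^{i\hat p_j\hat x'_j}e^{-i\hat x_j\hat p'_j}$$
is a product of $2n$ couplings. It acts by $(T\Psi)(x,x')=\Psi(x+x',-x)$.

Let $g$ be a normalised, centred Gaussian wave function whose width tends to zero. For every $\psi\in\mathcal H$,
$$\|T(\psi\otimes g)-g\otimes\psi\|^2=\int|g(x)|^2\,\|\psi(\cdot+x)-\psi\|^2dx\to0.$$
Choose a rotor unitary $R_g$ with $R_g|0\rangle=g$, and set
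$$\mathbf V_g=R_g^\dagger\,T^\dagger\,(\mathbb 1\otimes U)\,T\,R_g.$$
Then $\mathbf V_g(\psi\otimes|0\rangle)\to U\psi\otimes|0\rangle$ for every $\psi$, and $\mathbf V_g\in\mathcal W_{24n+6}$ by Lemma S5.

By Lemma S1, $U$ is a weak limit of circuits with at most $48n+12$ Kerr gates. Since $U$ is unitary, the limit is strong. It is therefore uniform on the unit ball of the finite-dimensional range of $\Pi_M$.

For a target state $\psi$, choose $R_\psi$ with $R_\psi|0\rangle=\psi$. The operator $R_g^\dagger T^\dagger R_\psi$ lies in $\mathcal W_{12n+6}$. For narrow $g$, it maps $g\otimes|0\rangle$ arbitrarily close to $\psi\otimes|0\rangle$. Lemma S1 then gives circuits $V$ with at most $24n+12$ Kerr gates and $|\langle\psi,Vg\rangle|$ arbitrarily close to one. Finally, $g$ is a squeezed vacuum. ∎

## S3. Sample complexity lower bounds

We begin with two lemmas about tomography.

**Lemma S6 (Closure).** *An algorithm that performs tomography on a set of states also does so on its trace-distance closure, with the same $N$ and $\varepsilon$.*

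*Proof.* Let $\psi_j\to\psi$. The output distributions on $\psi_j^{\otimes N}$ converge in total variation to the one on $\psi^{\otimes N}$. For each $\delta>0$, the output on $\psi^{\otimes N}$ is therefore within $\varepsilon+\delta$ of $\psi$ with probability at least $2/3$. Let $\delta\to0$. ∎

**Lemma S7 (Unknown signs).** *Let $\psi=\sum_{\mathbf k}c_{\mathbf k}|\mathbf k\rangle$ be a unit vector, and let $\Lambda$ be a finite set of Fock labels. Put*
$$\omega=\sum_{\mathbf k\in\Lambda}|c_{\mathbf k}|^2,\qquad p=\max_{\mathbf k\in\Lambda}|c_{\mathbf k}|^2.$$
*For $s\in\{\pm1\}^\Lambda$, let $\psi_s$ be obtained by multiplying $c_{\mathbf k}$ by $s_{\mathbf k}$ for each $\mathbf k\in\Lambda$. If $24\varepsilon^2\le\omega\le1/2$, then tomography of the states $\psi_s$ requires $N\ge1/(144p)$.*

*Proof.* Let $h(s,s')$ be the total weight $|c_{\mathbf k}|^2$ of the labels at which $s$ and $s'$ differ. Then $\langle\psi_s,\psi_{s'}\rangle=1-2h$. The squared trace distance is thus $4h(1-h)\ge2h$.

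Draw $s$ uniformly, and let $\psi_{\hat s}$ be the member of the family closest to the output. On success it is within $2\varepsilon$ of $\psi_s$, so $h(s,\hat s)\le2\varepsilon^2\le\omega/12$. Hence $\mathbb E\,h(s,\hat s)\le\omega/12+\omega/3$.

If two strings differ at one label, the trace distance between their $N$-copy states is at most $\sqrt{1-(1-2p)^{2N}}\le2\sqrt{Np}$. By the Holevo–Helstrom bound, each sign is guessed wrongly with probability at least $\frac12-\sqrt{Np}$. Thus $\omega(\frac12-\sqrt{Np})\le\frac5{12}\omega$, which gives the claim. ∎

Below, $\hat N$ denotes the total photon number. For $E\ge1$, the bound $\|\hat N\psi\|\le nE/2$ implies (1).

*Proof of Theorem 2.* Use mode $m+1$ as an ancilla. For $\Phi=\sum_{j\le m}\theta_j\hat N_j$, the unitary $X=e^{i\Phi\hat N_{m+1}}$ is a product of $m$ cross-Kerr gates. With all displacements acting on the ancilla, (S1) gives the exact identity
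$$D(-\lambda/2)\,XD(w)X^\dagger\,D(\lambda/2)\,XD(-w)X^\dagger=e^{i\lambda\,\mathrm{Im}(we^{i\Phi})}\otimes\mathbb 1.\tag{S5}$$
When the ancilla is in the vacuum, the rightmost $X^\dagger$ acts trivially and can be omitted.

First take $\Phi=\pi\hat N_1$ and $w=i$. This implements $e^{i\gamma(-1)^{\hat N_1}}$ with three cross-Kerr gates. Set
$$\sin\gamma=7\varepsilon,\qquad\mu=\Big\lfloor\frac{nE}{20m\varepsilon}\Big\rfloor\ge1.$$
Apply this gate to the coherent state $|{-\sqrt{m\mu}/2}\rangle$, displace by $\sqrt{m\mu}/2$, and split the light evenly among $m$ modes. The result is
$$\psi_0=\cos\gamma\,|0\rangle^{\otimes m}+i\sin\gamma\,|\sqrt\mu\rangle^{\otimes m},$$
with all other modes in the vacuum. It satisfies
$$\|\hat N\psi_0\|=7\varepsilon\sqrt{(m\mu)^2+m\mu}\le7\sqrt2\,\varepsilon m\mu\le nE/2.$$

Next take $w=1$, and let $\theta_j$ be the square root of the $j$th prime. A further $3m$ gates prepare $\psi^{(\lambda)}=e^{i\lambda\sin\Phi}\psi_0$. Only $\lambda$ is unknown. Every $\psi^{(\lambda)}$ has the photon-number distribution of $\psi_0$, and so satisfies (1) exactly.

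For nonzero Fock labels $\mathbf k$, the numbers $\Phi(\mathbf k)=\sum_j\theta_jk_j$ are distinct, positive and algebraic. By Lindemann–Weierstrass, the numbers $\sin\Phi(\mathbf k)$ are linearly independent over $\mathbb Q$. Apply Kronecker's theorem to growing finite sets of labels. It follows that the closure of $\{\psi^{(\lambda)}\}$ contains every state obtained from $\psi_0$ by changing signs of non-vacuum coefficients.

The non-vacuum weight of $\psi_0$ is $49\varepsilon^2(1-e^{-m\mu})$, which lies between $30\varepsilon^2$ and $1/2$. So some finite set $\Lambda$ of nonzero labels meets the hypothesis of Lemma S7. A Poisson distribution with integer mean $\mu$ has largest probability $e^{-\mu}\mu^\mu/\mu!\le(2\pi\mu)^{-1/2}$. Hence $p\le49\varepsilon^2(2\pi\mu)^{-m/2}$. Lemmas S6 and S7 give
$$N\ge\frac{(2\pi\mu)^{m/2}}{7056\,\varepsilon^2}.$$
Finally, $\mu\ge nE/(40m\varepsilon)$ and $40/2\pi<7$. ∎

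*Proof of Theorem 3.* Put $M=\lfloor nE/(10\varepsilon)\rfloor$. Let $\Lambda$ consist of the Fock labels on the first $m$ modes with between $1$ and $M$ photons. Then
$$|\Lambda|=\binom{M+m}m-1\ge\frac12\Big(\frac{M+m}m\Big)^m\ge\frac12\Big(\frac{nE}{10m\varepsilon}\Big)^m.$$
Give each label in $\Lambda$ weight $25\varepsilon^2/|\Lambda|$, and put the remaining weight on the vacuum. All the states $\psi_s$ satisfy $\|\hat N\psi_s\|\le5\varepsilon M\le nE/2$.

By Theorem 1 on $m$ modes, they lie in the closure of the class under consideration. Lemmas S6 and S7 give $N\ge|\Lambda|/(3600\varepsilon^2)$, which proves the bound. For the last assertion, take $m=1$ and let $E\to\infty$. ∎

## S4. Limits of the construction

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the quadratures. It has dimension $\binom{D+2n}{2n}$. Let $\mathcal A_D$ be the set of unit vectors $\psi$ such that $P\psi=0$, as a tempered distribution, for some nonzero $P\in\mathcal P_D$.

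**Lemma S8 (Polynomial annihilators).** *Each $\mathcal A_D$ is closed. There is a state with all energy moments finite that belongs to no $\mathcal A_D$.*

*Proof.* Suppose $\psi_j\to\psi$ and $P_j\psi_j=0$. Normalise the $P_j$ in the finite-dimensional space $\mathcal P_D$ and pass to a convergent subsequence. Its limit is nonzero and annihilates $\psi$.

Let $\mathbf k_l=(2^l,3^l,5^l,\dots)$ list the $l$th powers of the first $n$ primes, and take $\Psi\propto\sum_{l\ge1}e^{-\|\mathbf k_l\|_1}|\mathbf k_l\rangle$. Any nonzero $P\in\mathcal P_D$ can be written as
$$P=\sum_{\mathbf s}A_{\mathbf s}\,q_{\mathbf s}(\hat N_1,\dots,\hat N_n).$$
Here $A_{\mathbf s}$ is the shortest monomial in ladder operators that shifts Fock labels by $\mathbf s$, and the $q_{\mathbf s}$ are polynomials. Fix $\mathbf s$ with $q_{\mathbf s}\ne0$.

For large $l$, only the $l$th term of $\Psi$ contributes to $\langle\mathbf k_l+\mathbf s|P|\Psi\rangle$. This matrix element is then a nonzero multiple of $q_{\mathbf s}(\mathbf k_l)$. By unique factorisation, $q_{\mathbf s}(\mathbf k_l)$ is a nontrivial linear combination of $l$th powers of distinct positive integers. It is nonzero for large $l$, so $P\Psi\ne0$. ∎

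*Proof of Theorem 4.* By Lemma S8, it suffices to place each set inside one $\mathcal A_D$.

1. If $2t<n$, then [1, Theorem 5] writes the state as $G(\phi\otimes|0\rangle^{\otimes(n-2t)})$ with $G$ Gaussian. It is annihilated by $Ga_nG^\dagger\in\mathcal P_1$.

2. Let $\theta=\pi u/v$ with integers $u$ and $v\ge1$. The sequence $e^{i\theta k^2}$ has period $2v$, so $K_\theta^{\pm1}$ is a linear combination of $2v$ phase rotations. A $t$-doped state $\psi$ is therefore a sum of at most $(2v)^t$ Gaussian wave functions. An element of $\mathcal P_D$ multiplies each of them by a polynomial in $x$ of degree at most $D$. So the map $P\mapsto P\psi$ has rank at most $(2v)^t\binom{D+n}n$. This is less than $\binom{D+2n}{2n}$ for some $D$ depending only on $n$, $t$ and $v$.

3. Conjugation by a Gaussian unitary preserves the degree of a polynomial in the quadratures. Conjugation by $e^{if(\hat x_j)}$ multiplies it by at most $\max(r,1)$. If $V$ is the circuit, then $Va_1V^\dagger$ is a nonzero polynomial of degree at most $\max(r,1)^t$ that annihilates $V|0\rangle$. ∎

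*Proof of Theorem 5.* By the Euler decomposition, each $G$ is, up to a phase, a product of a displacement, two passive unitaries and a layer of squeezers. The energy bound limits the displacement and the squeezing factors to $O(\sqrt{\mathcal E})$. Each of the four factors is thus $e^{iQ}$, where $Q$ has degree at most two and coefficients of size at most $\mathcal E^{O(1)}$. For $0\le s\le1$, the unitary $e^{isQ}$ acts on the quadratures by an affine map with entries of size at most $\mathcal E^{O(1)}$.

A polynomial $Q'$ of degree at most two with coefficients bounded by $\delta$ satisfies $\|Q'\psi\|\le O(n^2\delta)\|\hat E_n\psi\|$. Applying this to $e^{-isQ}\hat E_ne^{isQ}$ shows that each factor increases $\|\hat E_n\psi\|$ by at most a factor $\mathcal E^{O(1)}$. Kerr gates leave it unchanged. Hence $\|\hat E_n\psi\|\le\mathcal E^{O(t)}$ throughout the circuit.

Duhamel's formula gives
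$$\|(e^{i\tilde Q}-e^{iQ})\psi\|\le\sup_{0\le s\le1}\|(\tilde Q-Q)e^{isQ}\psi\|.$$
Rounding all $O(n^2t)$ coefficients to precision $\varepsilon\,\mathcal E^{-O(t)}$ therefore changes the output by at most $\varepsilon/2$. The rounded circuits produce a set $\mathcal N$ of pure states with
$$\log|\mathcal N|=O\big(n^2t\,[\,t\log\mathcal E+\log(1/\varepsilon)\,]\big).$$
Every unit vector of the subspace is within trace distance $3\varepsilon/2$ of $\mathcal N$.

A uniformly random unit vector in the subspace lies within trace distance $\rho$ of a given pure state with probability at most $\rho^{2(d-1)}$. Thus $\log|\mathcal N|\ge2(d-1)\log(2/(3\varepsilon))$, and the claim follows. ∎
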